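# Minimax cross-validation for fitted control variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a control variate to the sample usually biases a Monte Carlo estimate. Owen & Zhou (1998) list three remedies: historical data, a running estimate, and leave-one-out cross-validation. They suggest that the last may be best. We find the best guarantee available from $n$ observations when the only assumption is a learning curve, that is, bounds $R_k$ on the expected residual variance after training on $k$ independent points. It is $V=1/\min\sum_{k<n}Q_k$, where the minimum is over sequences $Q_k\ge 1/R_k$ whose differences of all orders are nonnegative. An average of cross-validated estimates, with weights computed from the curve, is unbiased and has variance at most $V$. In the worst case over fitting rules and integrands obeying the curve, no algorithm using $n$ function values has a smaller mean squared error, even if it is biased and adaptive. If $1/R_k$ is concave and nondecreasing and $n$ is odd, it is optimal to average over all ways of training on $(n-1)/2$ points. The variance is then at most $R_{(n-1)/2}/n$, as if the training data were free. Leaving one out can lose the Monte Carlo rate altogether.

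KEY WORDS: absolute monotonicity, ANOVA decomposition, learning curve, Monte Carlo, sample splitting, variance reduction

## 1 Introduction

This paper asks how a Monte Carlo sample should be shared between two tasks: fitting a control variate, and averaging what the control variate leaves unexplained. The quantity to be estimated is

$$I=\int_{(0,1)^d}f(x)\,dx, \tag{1}$$

and we can afford $n\ge2$ values of $f$. Integrals are over the unit cube throughout.

The safe importance sampler of Owen & Zhou (1998) depends on control variate coefficients that must be estimated. In their Section 2.2 they explain why even the small resulting bias can matter in graphics and finance. They remove it by fitting the coefficient for the $i$th observation without using that observation. The fit may use separate historical data, or the observations before the $i$th, or all the other observations. They tentatively favor the third choice. Which choice is best, and could some fourth method beat all three?

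A control variate may come from variable selection, a kernel method or a neural network. Often all that we know about such a fit is a bound $R_k$ on the variance left after training on $k$ points. We ask what can be guaranteed from these bounds alone, and give the exact answer for every $n$ and every sequence $R_k$.

Two guarantees are standard. A single split of the sample gives $R_k/(n-k)$. This is the classical way to turn an approximation method into an integration method; see Novak (1988). A running estimate with inverse variance weights gives $1/\sum_{k<n}R_k^{-1}$. Running estimates appear as progressive validation in Blum, Kalai & Langford (1999), and their weighting is studied by Owen & Zhou (2019).

Cross-validated control variates are also familiar. Avramidis & Wilson (1993) and Tracey & Wolpert (2016) divide the sample into groups. Oates, Girolami & Chopin (2017) average over random splits. By convexity, such an average is no worse than one split. The sharper bounds that we know of use special properties of the fit. Kale, Kumar & Vassilvitskii (2011) and Bayle, Bayle, Janson & Mackey (2020) assume stability, in the related problem of estimating prediction error. Leluc, Portier, Segers & Zhuman (2023) use the geometry of nearest neighbors. Our contribution is a bound that holds for every fitting rule, and a proof that it cannot be improved.

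Section 2 sets out the problem. Section 3 finds the worst case variance of cross-validation with training sets of size $k$. For $k\le(n-1)/2$ the divisor $n-k$ of a single split improves all the way to $n$. Ten random splits come within ten percent of that bound.

Section 4 combines training sets of different sizes. Theorem 1 gives an unbiased estimate whose variance is at most the number $V$ in the abstract. Section 5 shows, in Theorem 2, that no algorithm can guarantee less than $V$. The algorithm may be nonlinear and biased, may choose its points adaptively, and may know the fitting rule.

Section 6 evaluates $V$. Training on half of the sample is optimal for all curves with concave nondecreasing $1/R_k$, when $n$ is odd. For $R_k$ proportional to $(k+1)^{-a}$, it is asymptotically optimal to hold out a fraction $1/(\lfloor a\rfloor+2)$. The weighted running estimate is optimal exactly when $1/R_k$ has nonnegative differences of all orders. For nonincreasing curves it loses at most a factor of $e$, and that constant is sharp. Optimality always refers to the worst case given the curve. For a particular rule, such as a stable one, other methods may do better.

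Section 7 has three examples. In the first, a bounded control variate is used whenever it lowers the sample variance. Leaving one out then gives a variance of order at least $n^{-1/2}$, while leaving half out gives at most $3/(8n)$.

## 2 Fitted control variates

This section defines learning curves and reviews the three ways of removing the bias.

### 2.1 Fitting rules and learning curves

Let $f$ be integrable and let $X_1,\dots,X_n$ be independent $U(0,1)^d$ points. A *fitting rule* takes $k$ pairs $(x_i,f(x_i))$, where $0\le k\le n-1$, and returns an integrable function $g$ with $\int g(x)\,dx=0$. The value $g(x)$ is jointly measurable in $x$ and the data. For regression on a function $h$ with known integral $I_h$, the rule returns $g=\hat\beta(h-I_h)$. We take the rule to be deterministic and to ignore the order of the pairs. Section 3.1 explains how to treat other rules.

For $S\subset\{1,\dots,n\}$, let $g_S$ be the fit to the observations in $S$. The expected residual variance is

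$$r_k=E\int\big(f(x)-g_S(x)-I\big)^2dx,\qquad |S|=k. \tag{2}$$

A *learning curve* is a list $R_0,\dots,R_{n-1}$ of numbers in $(0,\infty]$, not all infinite. The rule and the integrand *obey* the curve if $r_k\le R_k$ for all $k$. We call $P_k=1/R_k$ the precision.

Our upper bounds use only that the $X_i$ are independent and identically distributed. They therefore cover importance sampling from a density $p$, with $f/p$ in place of $f$ and expectation under $p$ in place of integration. For the random mixture $p_\alpha=\sum_j\alpha_jp_j$ of Owen & Zhou (1998), $g$ is a fitted linear combination of the functions $p_j/p_\alpha-1$.

### 2.2 Removing the bias

For $i\notin S$, define the held-out value

$$Y(i,S)=f(X_i)-g_S(X_i).$$

Given the observations in $S$, its mean is $I$. Its variance is $r_{|S|}$.

With historical data we fix one set $S$ of size $k$, charge it to the budget, and average $Y(i,S)$ over $i\notin S$. The variance is $r_k/(n-k)$.

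The running estimate is $\sum_k w_kY(k+1,\{1,\dots,k\})$, where $\sum_kw_k=1$. Its centered terms are martingale differences, so its variance is $\sum_kw_k^2r_k$. Taking $w_k\propto P_k$ gives the bound

$$V_{\rm run}=\Big(\sum_{k=0}^{n-1}P_k\Big)^{-1}. \tag{3}$$

Here and below, terms with zero weight are omitted.

Complete cross-validation with training size $k$ is

$$\hat I_k=\frac{1}{\binom nk(n-k)}\sum_{|S|=k}\ \sum_{i\notin S}Y(i,S). \tag{4}$$

It is unbiased whenever $r_k<\infty$. The leave-one-out estimate is $\hat I_{n-1}$.

## 3 Complete cross-validation

The estimate (4) is a $U$-statistic, as Fuchs, Hornung, De Bin & Boulesteix (2013) observe for prediction error. We study it with the ANOVA decomposition (Hoeffding 1948, Efron & Stein 1981). That decomposition writes a square integrable function of independent variables uniquely as a sum of effects, one for each set $u$ of variables. The effect for $u$ depends only on the variables in $u$, and integrates to zero over each of them. Effects for different sets are orthogonal.

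For $0\le j,k\le n-1$, put

$$c_{kj}=\binom kj\Big/\binom n{j+1},\qquad \gamma_k=\max_jc_{kj}. \tag{5}$$

**Proposition 1** *If $r_k<\infty$, then*

$$\operatorname{Var}(\hat I_k)\le\gamma_kr_k. \tag{6}$$

*We have $\gamma_k=1/n$ if and only if $k\le(n-1)/2$. At the other extreme, $\gamma_{n-1}=1$.*

Proof: Decompose $Y(i,S)-I$. Its conditional mean given $X_S$ is zero, so every effect that does not involve $X_i$ vanishes. By symmetry in $S$,

$$Y(i,S)-I=\sum_{T\subseteq S}\phi_{k,|T|}(X_i;X_T),$$

where $\phi_{kj}$ integrates to zero over each of its $j+1$ arguments. Let $v_{kj}=\binom kjE(\phi_{kj}^2)$, with $v_{kj}=0$ for $j>k$. Orthogonality gives

$$\sum_jv_{kj}=r_k. \tag{7}$$

Write $\hat I_k-I=\sum_jH_{kj}$, where $H_{kj}$ collects the terms with $|T|=j$. Choose $(i,S)$ uniformly, and then choose a uniform subset $T$ of $S$ of size $j$. The set $u=T\cup\{i\}$ is uniform among sets of size $j+1$, and $i$ is uniform within $u$. Therefore

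$$H_{kj}=c_{kj}\sum_{|u|=j+1}\psi_u,\qquad \psi_u=\frac1{j+1}\sum_{i\in u}\phi_{kj}(X_i;X_{u\setminus\{i\}}).$$

The $\psi_u$ are orthogonal, and $E(\psi_u^2)\le E(\phi_{kj}^2)$ by convexity. Hence

$$E(H_{kj}^2)\le c_{kj}^2\binom n{j+1}E(\phi_{kj}^2)=c_{kj}v_{kj}. \tag{8}$$

The variables $H_{kj}$ and $H_{k'j'}$ are orthogonal whenever $j\ne j'$. Summing (8) over $j$ and using (7) proves (6).

For $j\le\min(k,n-2)$,

$$\frac{c_{k,j+1}}{c_{kj}}=\frac{(k-j)(j+2)}{(j+1)(n-j-1)}=1+\frac{n+1-(j+2)(n-k)}{(j+1)(n-j-1)}. \tag{9}$$

Thus $c_{k0}=1/n$ is the largest of the $c_{kj}$ exactly when $2(n-k)\ge n+1$. Finally $c_{n-1,j}=(j+1)/n$, so $\gamma_{n-1}=1$. □

Example 2 shows that the constant $\gamma_k$ is attained for every $n$ and $k$.

Suppose that we were given $k$ historical observations at no charge. We would then average over all $n$ of our own points and get variance $r_k/n$. Proposition 1 says that for $k\le(n-1)/2$ we can do at least as well without them.

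For mixture importance sampling, write $r_k=\sigma_\alpha^2+e_k$. Here $\sigma_\alpha^2$ is the variance of one observation under the optimal coefficients, and $e_k$ is the excess due to estimating them. Theorem 1 of Owen & Zhou (1998) gives $\sigma_\alpha^2\le\min_j\sigma_j^2/\alpha_j$, where $\sigma_j^2$ is the variance of one importance sample from $p_j$. So for $k\le(n-1)/2$ and $r_k<\infty$, the unbiased estimate $\hat I_k$ satisfies

$$\operatorname{Var}(\hat I_k)\le\min_j\frac{\sigma_j^2}{n\alpha_j}+\frac{e_k}{n}.$$

Their bound keeps its full sample size $n$.

### 3.1 Cost of cross-validation

There is no need to compute all $\binom nk$ fits. Draw $B$ independent uniform training sets of size $k$. For each one, average the $n-k$ held-out values, and let $\hat I_{k,B}$ be the mean of the $B$ results. This is an incomplete $U$-statistic in the sense of Blom (1976).

Given the data, the $B$ results are independent with mean $\hat I_k$. Each has unconditional variance $r_k/(n-k)$. It follows that

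$$\operatorname{Var}(\hat I_{k,B})=\Big(1-\frac1B\Big)\operatorname{Var}(\hat I_k)+\frac{r_k}{B(n-k)},$$

and so

$$\operatorname{Var}(\hat I_{k,B})\le\Big(1+\frac1B\Big)\frac{r_k}{n},\qquad k\le\frac{n-1}2. \tag{10}$$

The sample variance of the held-out values in any one split is unbiased for $r_k$. Thus the right side of (10) has an unbiased estimate that needs no further fits.

If the rule is randomized or depends on the order of its data, give each split a fresh random order and fresh random numbers. The conditional mean of $\hat I_{k,B}$ is then the estimate (4) for the averaged rule. By Jensen's inequality, averaging the rule does not increase $r_k$. So (10) still holds.

## 4 General learning curves

A large training set makes $R_k$ small, but it makes $\gamma_k$ large. We now allow several training sizes at once.

Call a sequence $Q_0,\dots,Q_{n-1}$ *absolutely monotone* if

$$Q_k=\sum_{j=0}^{n-1}b_j\binom kj,\qquad\text{with all } b_j\ge0. \tag{11}$$

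Since $b_j$ is the $j$th forward difference of $Q$ at zero, this is equivalent to $Q$ and all of its forward differences being nonnegative. Polynomials in $k$ with nonnegative coefficients are absolutely monotone, because differencing preserves that class. So are the sequences $\lambda^k$ with $\lambda\ge1$, for which $b_j=(\lambda-1)^j$.

Define $V$ by

$$\frac1V=\min\Big\{\sum_{k=0}^{n-1}Q_k\ :\ Q\text{ is absolutely monotone and }Q_k\ge P_k\text{ for all }k\Big\}. \tag{12}$$

This is formula (3), applied to the cheapest absolutely monotone sequence that lies above the precision. It is a feasible linear program with a positive value, so $0<V<\infty$.

**Theorem 1** *For every learning curve there are weights $w_k\ge0$ with $\sum_kw_k=1$, depending only on the curve, with the following property. For every fitting rule and integrand obeying the curve, $\hat I_w=\sum_kw_k\hat I_k$ satisfies*

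$$E(\hat I_w)=I\qquad\text{and}\qquad\operatorname{Var}(\hat I_w)\le V. \tag{13}$$

Proof: Take any nonnegative weights that sum to one and vanish where $R_k=\infty$. Then $\hat I_w$ is unbiased. Using orthogonality, then the triangle inequality with (8), and then the Cauchy–Schwarz inequality,

$$\begin{aligned}
\operatorname{Var}(\hat I_w)&=\sum_jE\Big[\Big(\sum_kw_kH_{kj}\Big)^2\Big]\le\sum_j\Big(\sum_kw_k\sqrt{c_{kj}v_{kj}}\Big)^2\\
&\le\sum_j\Big(\sum_kw_kR_kc_{kj}\Big)\Big(\sum_k\frac{w_kv_{kj}}{R_k}\Big).
\end{aligned}$$

By (7), the second factors sum over $j$ to at most one. Therefore

$$\operatorname{Var}(\hat I_w)\le\max_j\sum_kw_kR_kc_{kj}. \tag{14}$$

It remains to choose the weights. The identity $\sum_{k=0}^{n-1}\binom kj=\binom n{j+1}$ shows that a sequence (11) has

$$\sum_{k=0}^{n-1}Q_k=\sum_{j=0}^{n-1}\binom n{j+1}b_j. \tag{15}$$

Put $y_j=\binom n{j+1}b_j$. Then (12) minimizes $\sum_jy_j$ subject to $y\ge0$ and $\sum_jc_{kj}y_j\ge P_k$ for all $k$. By linear programming duality,

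$$\frac1V=\max\Big\{\sum_kP_kz_k\ :\ z\ge0,\ \sum_kc_{kj}z_k\le1\text{ for all }j\Big\}. \tag{16}$$

Take an optimal $z$ and let $w_k=VP_kz_k$. These weights sum to one, and the right side of (14) is at most $V\max_j\sum_kc_{kj}z_k\le V$. □

The proof describes a game. We choose a training size $k$, an opponent chooses the order $j+1$ of the interactions in the error, and we pay $R_kc_{kj}$. The value of the game is $V$. The running weights $w_k\propto P_k$ make the payment the same for every $j$. Using only one coordinate of $z$ in (16) gives

$$V\le\gamma_kR_k\qquad\text{for every }k. \tag{17}$$

## 5 A lower bound for all algorithms

Theorem 1 uses only linear combinations of held-out values at independent points. One might hope to gain by estimating the weights, accepting some bias, or choosing the points more carefully. In the worst case none of this helps.

By an *algorithm* we mean a measurable, possibly randomized procedure that evaluates $f$ at no more than $n$ points and returns a number $\hat I$. Each point may depend on the values already seen.

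**Theorem 2** *For every learning curve and every $\epsilon>0$ there are a fitting rule and a family $\mathcal F$ of step functions on $(0,1)^d$ with these two properties. The rule and every $f\in\mathcal F$ obey the curve. Every algorithm, even one designed for this rule and family, has*

$$\sup_{f\in\mathcal F}E\big[(\hat I-I)^2\big]\ge(1-\epsilon)V. \tag{18}$$

The proof builds a Gaussian model in which the held-out values have the required variances and $n$ points carry information about $1/V$. The fitting rule must be able to find its control variates from the data, without the data revealing anything more. We arrange this with additive secret sharing, one secret for each training set, as in Benaloh & Leichter (1990). The last step is the usual argument that adaptation does not help under a Gaussian prior (Traub, Wasilkowski & Woźniakowski 1988).

Proof: Fix $\delta>0$. Take a minimizer in (12) and add $\delta$ to $b_0$. The new sequence $Q$ has

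$$0<1/Q_k<R_k\quad\text{for all }k,\qquad J:=\sum_kQ_k=1/V+n\delta.$$

Cut the cube into $N>n$ slabs of equal volume, which we call cells. All functions below are constant on cells, and we identify a point with its cell.

*The Gaussian model.* Let $\theta$ be normal with mean $0$ and variance $1/\delta$. For each nonempty set $u$ of at most $n$ cells, let $Z_u$ be standard normal. Take all of these independent. For a set $s$ of $k\le n-1$ cells and a cell $x\notin s$, put

$$\xi_s(x)=\frac1{Q_k}\sum_{t\subseteq s}\sqrt{b_{|t|}}\;Z_{t\cup\{x\}}.$$

By (11), $\sum_{t\subseteq s}b_{|t|}=Q_k$. So for fixed $s$, the variables $\xi_s(x)$ with $x\notin s$ are independent and normal, with mean $0$ and variance $1/Q_k$. Define

$$F(x)=\theta+\xi_\emptyset(x),\qquad G_s(x)=\xi_\emptyset(x)-\xi_s(x)\quad(x\notin s),$$

and set $G_s=\xi_s=0$ on $s$. Then $G_\emptyset=0$, and $F-G_s=\theta+\xi_s$ outside $s$.

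*The integrand and the rule.* Let $\tilde G_s$ be $G_s$ clipped to $[-N,N]$ and rounded to a nearest multiple of $1/N$. There are finitely many such rounded functions, say $M$. Label them by the integers modulo $M$.

For each set $s$ with $1\le|s|\le n-1$, give each cell $x\in s$ a share $\zeta_{s,x}$. The shares for $s$ are drawn uniformly from the lists of integers modulo $M$ that sum to the label of $\tilde G_s$. Given the Gaussian variables, this is done independently for different $s$. Thus any proper subset of the shares for $s$ consists of independent uniform variables.

The list of all shares held by $x$ has finitely many possible values. Use a fixed one-to-one code to write it as a number $\kappa(x)\in[0,1/N)$, and put

$$f(x)=\frac{\lfloor NF(x)\rfloor}{N}+\kappa(x).$$

Then $|f-F|\le1/N$, and the shares held by $x$ can be read from $f(x)$.

The fitting rule is as follows. If its points lie in distinct cells forming a nonempty set $s$, it reads their shares for $s$, adds them, and returns $\tilde G_s-\int\tilde G_s$. If there are no points, or two points share a cell, or a value is not a valid code, it returns zero. The rule is symmetric, and its definition does not involve $\theta$ or the $Z_u$.

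*The curve is obeyed.* Let $\|\cdot\|$ be the $L^2$ norm on the cube, and let $N\to\infty$ with $n$ and $\delta$ fixed. For $|s|=k$,

$$E\,\|f-\theta-\tilde G_s-\xi_s\|^2\to0,\qquad E\,\Big|\,\|\xi_s\|^2-\frac1{Q_k}\Big|\to0,$$

both uniformly in $s$. The first limit holds because the rounding errors are at most $1/N$, the clipped variables are normal with a variance that does not depend on $N$, and $s$ has volume $k/N$. The second is the law of large numbers.

Training points fall in a repeated cell with probability at most $n^2/N$. The residual variance is then at most $\|f-\theta\|^2$, which has bounded mean. Otherwise it is at most $\|f-\theta-\tilde G_s\|^2$. Averaging over the training points, we see that $r_k$, as a function of the random integrand $f$, is bounded by a variable that tends in mean to $1/Q_k<R_k$. Also $I-\theta\to0$ in probability.

Let $\mathcal F$ consist of the possible values of $f$ that obey the curve. We have shown that the event

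$$\mathcal E=\{f\in\mathcal F,\ |I-\theta|\le\delta\}$$

has probability tending to one.

*The information in $n$ cells.* For a set $A$ of $n$ cells, let $L_A$ consist of the values $F(x)$ for $x\in A$ and the whole functions $G_s$ for proper subsets $s$ of $A$. Put $W_u=Z_u+\theta\sqrt{b_{|u|-1}}$. For $x\notin s$,

$$\theta+\xi_s(x)=\frac1{Q_{|s|}}\sum_{t\subseteq s}\sqrt{b_{|t|}}\;W_{t\cup\{x\}}.$$

Hence for $x\in A$, the entries $F(x)$ and $G_s(x)$ of $L_A$ are linear in the $W_u$ with $u\subseteq A$. For $x\notin A$, the entry $G_s(x)$ is linear in the $Z_u$ with $u\not\subseteq A$. These last variables are independent of $\theta$ and the $W_u$ with $u\subseteq A$.

Given all of these $W_u$ and $Z_u$, the posterior precision of $\theta$ is

$$\delta+\sum_{\emptyset\ne u\subseteq A}b_{|u|-1}=\delta+J,$$

by (15). It follows that, given only $L_A$, the variable $\theta$ is normal with variance at least $\nu=1/(\delta+J)$.

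*Adaptive algorithms.* We may suppose that the algorithm visits exactly $n$ distinct cells, by ignoring repeated visits and adding unused ones. We may also deal the shares while it runs. When it visits $x$, let $\zeta_{s,x}$ be a fresh uniform variable if $s$ still has an unvisited cell. Otherwise let $\zeta_{s,x}$ be the value that completes the required sum. This leaves the joint distribution of $\theta$ and $\hat I$ unchanged.

Condition on the fresh uniform variables and on the algorithm's own random numbers. Fix a sequence of $n$ distinct cells, forming a set $A$. Whether the algorithm visits this sequence is determined by $L_A$, and so is its output if it does. Among intervals of a given length, a normal distribution gives the most probability to the one centered at its mean. Conditioning on $L_A$ and summing over sequences therefore gives

$$\Pr(|\hat I-\theta|>y)\ge\Pr(\sqrt\nu\,|Z|>y),\qquad y>0,$$

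where $Z$ is standard normal. Consequently

$$\begin{aligned}
\sup_{f\in\mathcal F}E\big[(\hat I-I)^2\big]&\ge E\big[(\hat I-I)^21_{\mathcal E}\big]\\
&\ge\int_0^\infty2y\,\Big(\Pr(\sqrt\nu\,|Z|>y+\delta)-\Pr(\mathcal E^c)\Big)_+dy.
\end{aligned}$$

The last expression does not depend on the algorithm. As $N\to\infty$ it tends to $E[(\sqrt\nu|Z|-\delta)_+^2]$, and as $\delta\to0$ that tends to $V$. Choosing $\delta$ small and then $N$ large proves (18). □

Theorems 1 and 2 show that $V$ is the exact minimax value, and that unbiasedness costs nothing in this sense. The family $\mathcal F$ is artificial and depends on $n$. Its purpose is to show that any better bound must use something besides the learning curve. Example 3 is an ordinary rare event problem in which no unbiased estimate from independent uniform points beats $V$.

## 6 Choosing a method

Every absolutely monotone sequence above $P$ gives a lower bound on $V$. We use this to identify the optimal method for several kinds of curve.

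### 6.1 Concave precision

**Corollary 1** *Let $n\ge3$ be odd and put $m=(n-1)/2$. If $P_k$ is concave and nondecreasing in $k$, then*

$$V=R_m/n,$$

*and $\hat I_m$ achieves this guarantee.*

Proof: The line $Q_k=P_m+(P_{m+1}-P_m)(k-m)$ lies above $P$. Its slope is nonnegative and $Q_0\ge P_0\ge0$, so it is absolutely monotone. Its sum is $nP_m$, and thus $V\ge R_m/n$. Proposition 1 and (17) give the rest. □

The estimate $\hat I_m$ does not depend on the curve. It is simultaneously optimal for all curves

$$R_k=\sigma^2+\tau^2(k+1)^{-a},\qquad \sigma\ge0,\quad\tau>0,\quad0\le a\le1,$$

because in each case $P_k$ is a concave increasing function of $(k+1)^a$.

The case with $a=1$ and $\sigma>0$ has the usual form for a fixed number of regression coefficients. Multiply each variance bound by $n$ and subtract the ideal value $\sigma^2$. What remains is asymptotic to $2\sigma\tau/\sqrt n$ for the best single split, to $\tau^2(\log n)/n$ for the weighted running estimate, and to $2\tau^2/n$ for $\hat I_m$.

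### 6.2 Power laws

Faster learning calls for larger training sets, but the fraction held out stays positive.

**Corollary 2** *Let $R_k=\tau^2(k+1)^{-a}$, with $a\ge0$ and $\tau>0$ fixed, and put $K=\lfloor a\rfloor+2$. As $n\to\infty$,*

$$V\sim(K-1)\Big(1-\frac1K\Big)^{K-2-a}\frac{\tau^2}{n^{a+1}}. \tag{19}$$

*If $k/n\to1-1/K$, then the guarantee $\gamma_kR_k$ for $\hat I_k$ is asymptotic to $V$.*

Proof: Put $j=K-2$, $\rho=a-j\in[0,1)$ and $q=(j+1)/(j+2)$. Suppose that $k/n\to q$. By (9), for large $n$ the maximum defining $\gamma_k$ occurs at $j$ or $j+1$. Both $nc_{kj}$ and $nc_{k,j+1}$ tend to $(j+1)q^j$. Thus

$$n\gamma_k\to(K-1)(1-1/K)^{K-2}, \tag{20}$$

and $\gamma_kR_k$ is asymptotic to the right side of (19). By (17) this is an upper bound for $V$.

For the lower bound, concavity of $y^\rho$ gives

$$(k+1)^a\le(1-\rho)(qn)^\rho(k+1)^j+\rho(qn)^{\rho-1}(k+1)^{j+1}$$

for every $k$. The right side is absolutely monotone in $k$. Its sum over $k<n$ is asymptotic to

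$$n^{a+1}\Big(\frac{(1-\rho)q^\rho}{j+1}+\frac{\rho q^{\rho-1}}{j+2}\Big)=\frac{n^{a+1}q^\rho}{j+1}.$$

Dividing by $\tau^2$ and using (12) completes the proof. □

So the optimal split is that of $K$-fold cross-validation, averaged over all partitions. Table 1 compares the constants.

| $a$ | Best single split | Running estimate | Optimal | $K$ |
|---|---|---|---|---|
| 1/4 | 1.87 | 1.25 | 1.19 | 2 |
| 1/2 | 2.60 | 1.50 | 1.41 | 2 |
| 1 | 4.00 | 2.00 | 2.00 | 3 |
| 3/2 | 5.38 | 2.50 | 2.45 | 3 |
| 2 | 6.75 | 3.00 | 3.00 | 4 |

Table 1: Limits of $n^{a+1}/\tau^2$ times the variance guarantee, for $R_k=\tau^2(k+1)^{-a}$. The best single split gives $(a+1)^{a+1}/a^a$, and the weighted running estimate gives $a+1$. The corresponding limit for leaving one out is infinite.

### 6.3 The running estimate

In Table 1 the running estimate is close to optimal, and it is asymptotically optimal when $a$ is an integer. The next result describes its standing in general.

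**Corollary 3** *We have $V\le V_{\rm run}$, with equality if and only if $P$ is absolutely monotone. If $R_k$ is nonincreasing, then*

$$V_{\rm run}\le eV, \tag{21}$$

*and no smaller constant holds for all $n$ and all such curves.*

Proof: The first statement follows by comparing (3) with (12).

A nondecreasing $P$ is a nonnegative combination of the steps $1_{k\ge n-t}$, for $t=1,\dots,n$. The $t$th step has sum $t$. It is enough to find an absolutely monotone sequence above it with sum at most $et$. For $t=1$ the step equals $\binom k{n-1}$, and it serves. For $t\ge2$ take $\lambda^{k-n+t}$, with $\lambda=t/(t-1)$. Its sum over $k<n$ is at most

$$\frac{\lambda^{t-1}}{1-1/\lambda}=t\Big(1+\frac1{t-1}\Big)^{t-1}\le et.$$

This proves (21).

For sharpness, let the curve be infinite before some index $k$ and equal to one from $k$ on, where $k/n\to1-1/K$ for an integer $K\ge2$. By (17) and (20),

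$$V/V_{\rm run}\le(n-k)\gamma_k\to(1-1/K)^{K-1}.$$

The limit tends to $1/e$ as $K\to\infty$. □

One training size is not always enough. The precision $P_k=1/(n-k)=\int_0^1y^{n-1}y^{-k}dy$ is a mixture of increasing geometric sequences, so it is absolutely monotone and $V\sim1/\log n$. But (17) and (21), applied to a step, show that $(n-k)\gamma_k\ge1/e$. For this curve, then, every single training size has a guarantee of at least $1/e$.

## 7 Examples

The first example shows that leaving one out can fail with a simple and natural rule. The second shows that Proposition 1 is sharp. The third attains the lower bound, for unbiased estimates from independent points, without any coding.

### 7.1 Example 1

Let $h$ take the values $1$, $-1$ and $0$ on sets of volume $1/4$, $1/4$ and $1/2$. Let $f=h^2+h/2$, so that $I_h=0$ and $I=1/2$. The rule chooses between plain Monte Carlo and the difference estimator. It returns $g=h$ if $f-h$ has a strictly smaller sample variance than $f$ on the training set, and otherwise it returns $g=0$.

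Both $f$ and $f-h$ have variance $3/8$, so $r_k=3/8$ for every $k$. Proposition 1 gives $\operatorname{Var}(\hat I_k)\le3/(8n)$ for $k\le(n-1)/2$.

Suppose that a training set contains the values $h=1,-1,0$ with counts $k_+,k_-,k_0$. The difference of the two sample variances is a positive multiple of the sample covariance of $h^2$ and $h$, which is $(k_+-k_-)k_0/k^2$. So the control variate is used exactly when $k_+>k_-$ and $k_0>0$.

Now suppose that the counts in the whole sample satisfy $n_+=n_->0$ and $n_0>0$. Leaving out a point with $h=-1$ switches the control variate on. Leaving out a point with $h=1$ switches it off. The corrections all have the same sign, and

$$\hat I_{n-1}=\frac1n\Big(\frac32n_++\frac12n_-+n_-\Big)=\frac{3n_+}{n}.$$

The variable $n+n_+-n_-$ is binomial with parameters $2n$ and $1/2$, so $\Pr(n_+=n_-)\sim(\pi n)^{-1/2}$. The chance that $n_+/n$ misses $1/4$ by any fixed amount is exponentially small. Hence an error close to $1/4$ has probability at least $(1-o(1))(\pi n)^{-1/2}$, and

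$$\liminf_{n\to\infty}\sqrt n\,\operatorname{Var}(\hat I_{n-1})\ge\frac1{16\sqrt\pi}.$$

Leaving one out is thus worse than ignoring the control variate, by a factor that grows at least as fast as $\sqrt n$. The mechanism is known from majority vote classifiers; see Kohavi (1995) and Nachum, Urbanke & Weinberger (2025).

### 7.2 Example 2

Let $f=h$ take the values $\pm1$ on the two halves of the cube. Fix $j\le k$, and let $g_S=\beta_Sh$ with

$$\beta_S=1-\binom kj^{-1/2}\sum_{T\subseteq S,\ |T|=j}\ \prod_{t\in T}h(X_t).$$

Then $r_k=1$. The only nonzero effect is $\phi_{kj}$, and it is symmetric in all $j+1$ arguments. So (8) is an equality and $\operatorname{Var}(\hat I_k)=c_{kj}$. A maximizing $j$ gives equality in (6).

For $j=k=n-1$, all $n$ held-out values equal $\prod_ih(X_i)$, and their average is no better than any one of them. Kearns & Ron (1999) use parity in a similar way for prediction error.

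### 7.3 Example 3

Let $D$ be a known set of volume $p\in(0,1)$, and let $f$ be either $1_D$ or $-1_D$. The rule returns zero until a training point falls in $D$. After that it knows $f$, and it returns $f-I$. Thus $r_k=p(1-p)^{k+1}$. Take $R_k=r_k$. The precision is geometric and increasing, so Corollary 3 gives

$$V=V_{\rm run}=\frac{p^2\omega}{1-\omega},\qquad\omega=(1-p)^n.$$

Consider any estimate based on $n$ independent uniform points that is unbiased for both integrands. With probability $\omega$ no point falls in $D$, and on that event the data have the same distribution under either sign. So for at least one sign, the conditional mean error $\mu$ on that event has $|\mu|\ge p$. Unbiasedness forces the conditional mean error on the complement to be $-\mu\omega/(1-\omega)$. The variance for that sign is therefore at least

$$\omega\mu^2+\frac{\omega^2\mu^2}{1-\omega}\ge\frac{p^2\omega}{1-\omega}=V.$$

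Among such estimates, the weighted running estimate is exactly minimax for this pair of integrands, for every $n$ and $p$.
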